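# Tracking Recurring Shifts in Nonparametric Contextual Bandits: Faster Rates and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits on $[0,1]^d$ whose Lipschitz mean rewards vary over time. Suk and Kpotufe (2023) bound the dynamic regret by charging the full nonparametric rate to every phase between two *experienced significant shifts*. We show that a shift back to an earlier configuration of good arms can be much cheaper, even if the learner is not told that anything recurs.

We give one procedure that retains their bound, now with high probability and for arbitrary contexts. Whenever the horizon consists of $L$ segments drawn from $M$ regimes, its regret per round is also at most

$$
\max\Big\{\Big(\tfrac MT\Big)^{\frac1{2+d}},\ \Big(\tfrac LT\Big)^{\frac12},\ \min\Big\{\Big(\tfrac LT\Big)^{\frac1{2+d}},\ \Big(\tfrac{ML}{T^{(3+2d)/(2+d)}}\Big)^{\frac1{3+d}}\Big\}\Big\},
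$$

up to logarithmic factors and for a fixed number of arms. The third term is a price for not knowing $M$ and $L$. Among procedures that retain the significant-shift bound, we prove this rate optimal up to $T^{o(1)}$. The proof covers all $2\le M\le L\le T$ when $d\le2$, and all but an explicit window when $d\ge3$. The procedure is not computationally efficient.

## 1 Introduction

In a contextual bandit, a learner sees a context $X_t$, picks one of $K$ arms, and observes the reward of that arm only. When rewards change over time, the learner is judged by its *dynamic regret* to the arm that is best at the current time and context. For Lipschitz rewards on $[0,1]^d$, a stationary stretch of $n$ rounds costs about

$$
\Psi(n)\doteq K^{\frac1{2+d}}\,n^{\frac{1+d}{2+d}}.
$$

Suk and Kpotufe (2023) introduced *experienced significant shifts* $\tau_1<\dots<\tau_{\tilde L}$, the times at which no arm remains safe near the observed context. Their main theorem assumes independent contexts with a strong density condition. It gives a procedure that knows nothing about the shifts and has expected regret

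$$
O\Big(\log K\,\log^3T\ \sum_{i=0}^{\tilde L}\Psi(\tau_{i+1}-\tau_i)\Big).\tag{1}
$$

To our knowledge, this remains the best published adaptive guarantee in this setting.

Bound (1) pays for learning the good arms from scratch in every phase. Many environments, however, move among a few conditions, such as weekdays and weekends. Suppose there are $L$ segments but only $M$ distinct configurations of good arms. If $M$ and $L$ are known, standard exponential weights learns each configuration once and pays a parametric price for each return. We ask how much of this saving can be added to (1) when $M$ and $L$ are unknown.

Our main result (Theorem 2) keeps (1), without the factor $\log K$ or any assumption on the contexts, and adds a second bound that can be polynomially smaller. For example, with boundedly many configurations the regret is

$$
\tilde O\big(\Psi(T)+\sqrt{KLT}\big)\quad\text{in place of}\quad \tilde O\big(L^{\frac1{2+d}}\,\Psi(T)\big).
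$$

Thus up to $(T/K)^{d/(2+d)}$ significant shifts cost only logarithmic factors, even if each reverses the best arm on the whole context space.

For larger $M$, our bound has a term with exponent $1/(3+d)$ that is absent when $M$ and $L$ are known. Theorem 1 shows that such a term is necessary: a learner satisfying (1) cannot always afford to find out whether remembering the past would help.

### 1.1 Other Related Work

**Nonparametric and Non-Stationary Bandits.** The stationary theory is due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013), among others. Randomly scheduled tests for unknown changes come from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Significant shifts were introduced by Suk and Kpotufe (2022), and extended to Lipschitz action spaces by Nguyen et al. (2025).

Zhang (2026) recently obtained near-optimal switching regret in oblivious adversarial bandits with an unknown number of switches. Our procedure shares three devices with that work. A coin separates the feedback of a main learner from that of its testers, testers may follow the main learner, and their success doubles a learning rate. The guarantees in these works do not improve under recurrence.

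**Long-Term Memory.** Bousquet and Warmuth (2002) introduced switching within a small pool of experts, and our count of comparators is the standard one from that literature. Zheng et al. (2019) study memory under bandit feedback, and Herbster et al. (2020) treat kernel classes with full information. Recurring environments also appear in latent bandits (Hong et al., 2020), in bandits with known period boundaries (Saber et al., 2021), and in tracking with data reuse (Gafni et al., 2026). We treat the rate for known $M,L$ as a baseline and do not claim it as a contribution.

**Costs of Adaptation.** Marinov and Zimmert (2021) establish trade-offs for model selection over general policy classes. Our lower bound concerns Lipschitz rewards, uniform contexts and an oblivious adversary. It uses moment-matched priors, as in Lepski et al. (1999) and Juditsky and Nemirovski (2002). The added difficulties here are hidden segment labels and adaptive sampling.

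## 2 Problem Formulation

### 2.1 Contextual Bandits with Changing Rewards

Fix $d\ge1$ and $2\le K\le T$, all known to the learner. Before play, an adversary fixes contexts $X_1,\dots,X_T\in[0,1]^d$ and the laws of independent reward vectors $Y_t\in[0,1]^K$, with means $\mathbb E Y_t^a=f_t^a(X_t)$. Independent random pairs $(X_t,Y_t)$ are covered by conditioning on the contexts.

At round $t$ the learner sees $X_t$, plays $\pi_t$, and observes $Y_t^{\pi_t}$. For an arm $a$, a sequence of arms $u$ and a set of rounds $E$, put

$$
\delta_t(a)\doteq\max_{a'}f_t^{a'}(X_t)-f_t^a(X_t),\qquad \delta(u;E)\doteq\sum_{t\in E}\delta_t(u_t).
$$

The **dynamic regret** is $R_T\doteq\delta(\pi;[T])$. The symbol $\lesssim$ hides constants depending only on $d$.

### 2.2 Nonparametric Setting

An environment is **Lipschitz** if every $f_t^a$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

A **bin** is a cube $B$ of a dyadic partition of $[0,1]^d$. Its side length is $r(B)$, and $n_B(E)$ counts the rounds $t\in E$ with $X_t\in B$.

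We also need intermediate partitions. For a power of two $S$, let $\mathcal Q_S$ be the partition into $S$ **cells** obtained by halving the coordinates in cyclic order. These partitions are nested, and $\mathcal Q_{r^{-d}}$ consists of the bins of side $r$.

### 2.3 Experienced Significant Shifts

**Definition 1** (Suk and Kpotufe, 2023). Arm $a$ is unsafe at $x$ on an interval $I$ if some bin $B\ni x$ with $n_B(I)\ge1$ satisfies

$$
\sum_{t\in I}\delta_t(a)\mathbf 1\{X_t\in B\}\ge\sqrt{Kn_B(I)}+r(B)n_B(I).
$$

Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ at which each arm is unsafe at $X_t$ on some subinterval of $[\tau_i,t]$. There are $\tilde L$ such shifts, and $\tau_{\tilde L+1}\doteq T+1$. The intervals $[\tau_i,\tau_{i+1})$ are the **phases**.

For an interval $I$, write

$$
\Sigma(I)\doteq\sum_{\text{phases }P}\Psi(|I\cap P|).
$$

The sum in (1) is $\Sigma([T])$.

## 3 Results Overview

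### 3.1 Lower Bounds Under Recurring Shifts

For $1\le M\le L\le T$ and a regret budget $b\geq 1$, define

$$
\Delta_{\rm known}\doteq\max\Big\{\Big(\frac{KM}T\Big)^{\frac1{2+d}},\Big(\frac{KL}T\Big)^{\frac12}\Big\},\qquad
\Delta_{\rm restart}\doteq\Big(\frac{KL}T\Big)^{\frac1{2+d}},\qquad
\Delta_{\rm audit}\doteq\Big(\frac{K^2ML}{Tb}\Big)^{\frac1{3+d}},
$$

$$
\Delta_b(M,L)\doteq\max\big\{\Delta_{\rm known},\ \min\{\Delta_{\rm restart},\Delta_{\rm audit}\}\big\}.
$$

Let $\mathcal P(M,L)$ be the Lipschitz environments in which $f_t$ takes at most $M$ values and changes at most $L-1$ times. Let $\mathcal P_0$ be the Lipschitz environments in which arm 1 is best at every time and context.

**Theorem 1** (Price of Adaptation). *Let $K=2$ and $2\le M\le L\le T$, and let the contexts be i.i.d. uniform.*

*(i) Every policy has $\sup_{\mathcal P(M,L)}\mathbb ER_T\gtrsim T\Delta_{\rm known}$.*

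*(ii) Let $\varepsilon\in(0,1)$, $T\ge T_0(d,\varepsilon)$ and $b\ge1$. Every policy with $\sup_{\mathcal P_0}\mathbb ER_T\le b$ has*

$$
\sup_{\mathcal P(M,L)}\mathbb ER_T\ \ge\ T^{1-\varepsilon}\min\big\{\Delta_{\rm restart},\ \Delta_{\rm audit},\ (M/b)^{1/3}\big\}.
$$

Part (i) is the routine baseline. Environments in $\mathcal P_0$ have no experienced significant shift, so part (ii) applies with $b=\tilde O(\Psi(T))$ to every policy satisfying (1).

### 3.2 A Parametrization by Regimes

Our upper bound does not require reward functions to repeat. It only requires safe arms to repeat.

**Definition 2.** A set of rounds $E$, not necessarily an interval, is a **regime** if for every bin $B$,

$$
\min_a\sum_{t\in E}\delta_t(a)\mathbf 1\{X_t\in B\}\le\sqrt{Kn_B(E)}+r(B)n_B(E).
$$

An environment is **$(M,L)$-recurrent** if $[T]$ splits into at most $L$ intervals that can be grouped into at most $M$ regimes.

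Every subinterval of a phase is a regime. In a Lipschitz environment, so is any set of rounds sharing a best-arm map, however much the rewards vary on it (Lemma 5). In particular, every member of $\mathcal P(M,L)$ is $(M,L)$-recurrent.

To allow for approximate recurrence as well, we compare with the following sequences of arms.

**Definition 3.** Let $Q\in\mathcal Q_S$ and $D,M,L\in[T]$, with $D$ a power of two. A **table** assigns an arm to each of the $D$ cells of $\mathcal Q_{SD}$ inside $Q$. A **script** $u$ on $Q$ of type $(D,M,L)$ consists of $M$ tables and a partition of $[T]$ into $L$ intervals, each labelled by a table. When $X_t\in Q$, the script recommends the arm $u_t$ that the current table assigns to $X_t$. Its **size** is $|u|\doteq MD+L$.

### 3.3 Main Results: Adaptive Upper Bounds

Our procedure RECALL takes a budget $b\ge\Psi(T)$. The default $b=\Psi(T)$ uses no knowledge of the environment. For a script $u$ of type $(D,M,L)$ on the whole cube, let

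$$
U(u)\doteq\delta(u;[T])+b+\sqrt{KT(MD+L)}+\min\Big\{\sqrt{KTDL},\ \Big(\frac{K^2T^2MDL}{b}\Big)^{1/3}\Big\}.
$$

**Theorem 2.** *For every environment and every context sequence, with probability at least $1-T^{-2}$, RECALL satisfies both*

$$
\text{(a)}\quad R_T\lesssim\log^3T\,\Big(b+\sum_{i=0}^{\tilde L}\Psi(\tau_{i+1}-\tau_i)\Big),
\qquad\qquad
\text{(b)}\quad R_T\lesssim\log^9T\ \min_uU(u).
$$

Since $\Psi(T)\le\Sigma([T])$, part (a) with the default budget implies (1).

**Corollary 3** (Adapting to Recurring Shifts). *On the same event, for every $(M,L)$ such that the environment is $(M,L)$-recurrent,*

$$
R_T\lesssim\log^9T\,\big(b+T\Delta_b(M,L)\big).
$$

With the default budget, we have $b\le T\Delta_{\rm known}$ and $\Delta_{\rm audit}\le M^{1/((2+d)(3+d))}\Delta_{\rm known}$. Adaptation therefore costs only logarithmic factors when $M$ is bounded. Table 1 shows the three possible outcomes.

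| $(M,L)$ | Bound (1) with $L$ equal phases | Corollary 3, matched by Theorem 1 | $M,L$ known |
|---|---|---|---|
| $(2,\ T^{1/3})$ | $T^{7/9}$ | $T^{2/3}$ | $T^{2/3}$ |
| $(T^{1/4},\ T^{1/2})$ | $T^{5/6}$ | $T^{37/48}$ | $T^{3/4}$ |
| $(T^{2/3},\ T^{7/9})$ | $T^{25/27}$ | $T^{25/27}$ | $T^{8/9}$ |

*Table 1: Regret for $d=1$, $K=2$ and $b=\Psi(T)$, up to $T^{o(1)}$. An adaptive learner can collect all, part, or none of the benefit of recurrence.*

**Remark 1** (The Improvement Is Strict). Let the contexts be uniform. Let the reward vector alternate between $(1,0)$ and $(0,1)$ on $L=T^c$ equal segments, with $0<c<1$. An arm with gap one becomes unsafe in a bin of side $1/2$ after eight visits. So, with high probability, no phase contains two complete segments, and $\Sigma([T])\gtrsim L^{1/(2+d)}\Psi(T)$. This environment is $(2,L)$-recurrent, and Corollary 3 is polynomially smaller.

**Remark 2** (Where the Bounds Match). Take $K=2$ and $M\ge2$. If $\Delta_b=\Delta_{\rm known}$, Theorem 1(i) matches the term $T\Delta_b$. Otherwise $\Delta_b^{3+d}\le4ML/(Tb)$. If also $L\le T\Delta_b^d$, then $\Delta_b\lesssim(M/b)^{1/3}$, and Theorem 1(ii) matches $T\Delta_b$ up to $T^{o(1)}$.

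The condition $L\le T\Delta_b^d$ always holds when $d\le2$, and also when $\Delta_b=\Delta_{\rm restart}$. We do not prove a matching lower bound in the remaining window, where $d\ge3$ and $\Delta_{\rm known}<\Delta_{\rm audit}<(L/T)^{1/d}$.

## 4 Algorithm

Put $\lambda\doteq20\log T$ and $N\doteq\lfloor\log_2T\rfloor+1$, so that $N\le\min\{\lambda,T\}$.

**The Base Learner.** BASE$(\gamma)$ on a cell $Q$ is Exp4 with implicit exploration (Auer et al., 2002; Neu, 2015). Its experts are the scripts on $Q$. Unless stated otherwise, $Q$ is the whole cube.

A script of type $(D,M,L)$ has initial weight $\frac12T^{-3-MD-2L}$. There are at most $T^{MD+2L}$ scripts of that type and at most $T^3$ types, so these weights sum to at most $1/2$. We sometimes add one further expert, with weight $1/2$ and size $1$. Every expert $u$ then has weight at least $e^{-\lambda|u|}$.

Let $\eta=\gamma/K$. When consulted, BASE draws an arm $c_t$ with probability $p_t(c_t)$ proportional to the total weight recommending it. On receiving a reward $y$, it multiplies the weights of the experts that recommended $c_t$ by

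$$
\exp\big(-\eta(1-y)/(p_t(c_t)+\eta)\big).
$$

**Probes.** An *audit* monitors a learner, called the *incumbent*, for at most $H\le T$ rounds with a budget $b\ge\Psi(H)$. It uses *probes*. A probe has parameters $(S,C,j)$, where $S,C$ are powers of two and $j\ge0$ is an integer. Put

$$
m\doteq KC4^j,\qquad\theta\doteq KC2^j.
$$

Each probe also has a share $q$ and a budget $b'$. There are two families.

- **Phase probes** are the triples $(1,2^{jd},j)$ with $m\le H$. They have $q=1/(4N)$ and $b'=b$.
- **Memory probes** are all triples with $Sm\le H$ and $\theta\le b/N^2$. They have $q=1/(4N^3)$ and $b'=b/N^2$.

There are at most $N$ phase probes and $N^3$ memory probes. A phase probe has $\theta=\Psi(m)\le b$, so every probe satisfies

$$
Sm\le H,\qquad\theta\le b'.\tag{2}
$$

For each $Q\in\mathcal Q_S$, the probe cuts the rounds of the audit with $X_t\in Q$ into consecutive **blocks** of $m$ rounds. The last block may be shorter. Each block is **selected** independently with probability

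$$
\rho\doteq\min\{1,\,2^jb'/H\}.
$$

A selected block receives a **challenger**: a fresh BASE$(2^{-j})$ on $Q$ whose additional expert is the incumbent. We write $\bar\theta\doteq\lambda\theta/q$.

> **Algorithm 1: AUDIT**(incumbent, $H$, $b$, tolerance $\beta$)
>
> For at most $H$ rounds:
>
> 1. Obtain the incumbent's proposal $a_t$.
> 2. For each probe $i$, let $c_t^i$ be the proposal of the challenger of the block containing $t$. If that block is not selected, let $c_t^i=a_t$.
> 3. Independently draw $\iota_t$. It equals $0$ with probability $1/2$, probe $i$ with probability $q_i$, and $\bot$ otherwise.
> 4. Play $c_t^i$ if $\iota_t$ is a probe $i$, and $a_t$ otherwise. Observe the reward $y$.
> 5. Report $y\mathbf 1\{\iota_t=0\}$ to the incumbent. For each probe $i$ whose current block is selected, report $y\mathbf 1\{\iota_t=i\}$ to its challenger, and add $y(\mathbf 1\{\iota_t=i\}-2q_i\mathbf 1\{\iota_t=0\})$ to the block's score, which starts at zero.
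> 6. Permanently **flag** any block whose score has reached $2\lambda\theta$.
> 7. Stop with an **alarm** if some probe has more than $2\rho\beta/\bar\theta+\lambda$ flagged blocks.

**Managing the Audits.** Below, each call starts a fresh incumbent at the next unplayed round. Everything stops after round $T$.

> **Algorithm 2: TRACK**
>
> Set $H=1$ and repeat:
>
> 1. Run AUDIT$\big(\mathrm{BASE}(\min\{1,\Psi(H)/H\}),\ H,\ \Psi(H),\ 30\lambda\Psi(H)\big)$.
> 2. After an alarm, set $H=1$. Otherwise set $H=\min\{2H,T\}$.

> **Algorithm 3: RECALL**($b$)
>
> For $G=b,2b,4b,\dots$:
>
> 1. Run AUDIT$\big(\mathrm{TRACK},\ T,\ b,\ \lambda^3G\big)$.
> 2. Run AUDIT$\big(\mathrm{BASE}(\min\{1,G/T\}),\ T,\ b,\ 30\lambda G\big)$.

## 5 Key Technical Highlights of Analysis

This section is informal and takes $K=2$. The proofs are in the appendices.

**• Memory Can Be Tested on a Small Part of Space and Time.** Suppose we want to know whether memory would bring the regret per round down to $\Delta$. Recognizing a segment's regime takes about $\Delta^{-2}$ samples, so it suffices to watch a fraction $L/(T\Delta^2)$ of the context space. Learning all regimes on that part takes a fraction $M/(T\Delta^{2+d})$ of the time. Each tested round costs $\Delta$, so the test costs

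$$
T\Delta\cdot\frac{L}{T\Delta^2}\cdot\frac{M}{T\Delta^{2+d}}=\frac{ML}{T\Delta^{3+d}}.
$$

This equals $b$ when $\Delta\asymp\Delta_{\rm audit}$. A block of a memory probe is such a test.

**• Concentrated Regret Is Found by Shorter Blocks.** The budget may allow only one long test, which could miss the region where regret accumulates. We therefore split every block with large regret into shorter blocks, which are selected more often. If no alarm has occurred, few blocks need splitting at any scale.

**• The Incumbent Does Not See the Tests.** Its feedback does not depend on which blocks are selected. We can thus condition on its entire trajectory and treat the selected blocks as a random sample. This also allows audits to be nested.

**• Cheaper Tests Fail.** In the lower bound, learning one parameter of one regime requires finding segments of that regime, and only one segment in about $M$ qualifies. We use this to show that the law of the observations stays bounded in $\ell_1$ when that parameter ranges over a large complex disc. Its Taylor coefficients then decay quickly, so moment matching hides all parameters at once.

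## 6 Conclusion

The number and lengths of significant phases can overstate the difficulty of a non-stationary problem by a polynomial factor. A single procedure can exploit recurrence while retaining the significant-shift guarantee, at a price that we determine up to $T^{o(1)}$ for two arms and $d\le2$.

Two questions remain. One is to close the window in Remark 2. The other is computational: BASE maintains exponentially many experts, unlike the procedure of Suk and Kpotufe, and we do not know whether Corollary 3 is attainable in polynomial time.

## Appendix A. Useful Lemmas

Let $Z_1,\dots,Z_n$ be adapted, with conditional means $\mu_t$. If $Z_t\in[0,1]$, each of

$$
\sum Z_t\le2\sum\mu_t+\lambda,\qquad\sum Z_t\ge\tfrac12\sum\mu_t-\lambda\tag{3}
$$

fails with probability at most $e^{-\lambda}$. This follows from Markov's inequality and the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$. If $Z_t\in[-1,1]$, Azuma's inequality bounds each one-sided deviation of $\sum(Z_t-\mu_t)$ by $\sqrt{2n\lambda}$, with the same failure probability.

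The next lemma is Neu's (2015) argument with a non-uniform prior.

**Lemma 4.** *Run BASE$(\gamma)$, with $\gamma\le1$, on a fixed set $J$ of rounds. Suppose each reward vector is independent of the past and of the current advice and draw. For a fixed expert $u$, with probability at least $1-3e^{-\lambda}$,*

$$
\delta(c;J)-\delta(u;J)\le4\big(\gamma|J|+\lambda K|u|/\gamma\big).
$$

*Proof.* Put

$$
\ell_t=1-Y_t,\qquad \hat\ell_t(a)=\frac{\ell_t(a)\mathbf 1\{c_t=a\}}{p_t(a)+\eta},\qquad x_t=\eta\hat\ell_t(c_t).
$$

Then $\langle p_t,\hat\ell_t\rangle=\ell_t(c_t)-x_t$ and $\eta\langle p_t,\hat\ell_t^2\rangle\le x_t$. Tracking the logarithm of the total weight and using $e^{-z}\le1-z+z^2/2$ gives

$$
\sum\ell_t(c_t)\le\sum\hat\ell_t(u_t)+\frac{\lambda|u|}\eta+\frac32\sum x_t.
$$

We apply three bounds, each failing with probability at most $e^{-\lambda}$. Write $\bar\ell_t=\mathbb E\ell_t$.

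First, $x_t\in[0,1]$ has conditional mean at most $\gamma$, so $\sum x_t\le2\gamma|J|+\lambda$.

Second, the inequality $z/(1+z)\le\log(1+z)$ gives

$$
e^{\eta\hat\ell_t(u_t)}\le1+\eta\ell_t(u_t)\mathbf 1\{c_t=u_t\}/p_t(u_t).
$$

The right side has conditional mean at most $e^{\eta\bar\ell_t(u_t)}$. Hence $\sum\hat\ell_t(u_t)\le\sum\bar\ell_t(u_t)+\lambda/\eta$.

Third, Azuma's inequality gives $\sum(\bar\ell_t(c_t)-\ell_t(c_t))\le\gamma|J|+\lambda/\gamma$.

Adding these bounds and using $K\ge2$ proves the claim. ∎

**Lemma 5.**

*(i) Every subinterval of a phase is a regime.*

*(ii) In a Lipschitz environment, $E$ is a regime if, for each $x$, some arm is best at $x$ for all $t\in E$.*

*(iii) If $E$ is a regime and $r\le1$ is dyadic, some table on the bins of side $r$ has regret at most $\sqrt{Kr^{-d}|E|}+r|E|$ on $E$.*

*Proof.* (i) Let $I\subseteq[\tau_i,\tau_{i+1})$ be an interval, and let $B$ be a bin with $n_B(I)\ge1$. Let $t$ be the last round of $I$ with $X_t\in B$. If $t=\tau_i$, then $n_B(I)=1$ and any arm works. Otherwise, some arm is not unsafe at $X_t$ on any subinterval of $[\tau_i,t]$. Apply this to $B$ and $I\cap[1,t]$.

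(ii) The common best arm at the centre of $B$ has gap at most $r(B)$ throughout $B$.

(iii) Sum Definition 2 over the bins of side $r$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of the Regret Upper Bound (Theorem 2)

### B.1 The Good Event

An incumbent faces the independent reward vectors $Y_t\mathbf 1\{\iota_t=0\}$. This is again an environment as in Section 2.1, with all gaps halved. Likewise, a challenger faces gaps multiplied by $q$.

Phases will always be those of the original environment. The only property of them that we use is Lemma 5(i), which survives shrinking the gaps. The analysis of an audit below therefore applies to nested audits too, with $\delta$ denoting the gaps in the environment which that audit faces.

Fix an audit and condition on the history before it starts. Its blocks are then deterministic. For the analysis, continue the audit to its full duration, truncated at $T$, even after an alarm. A **prefix** is an initial interval of these rounds. A **piece** is the nonempty intersection of a block with a prefix. Write

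$$
g(J)\doteq\sum_{t\in J}\delta_t(a_t)
$$

for the incumbent's regret on $J$. Call a piece $J$ of a probe $(S,C,j)$ **exposed** if, for some script $u$ on its cell,

$$
g(J)>\delta(u;J)+\frac{7\lambda}q\big(\theta+K2^j|u|\big).\tag{4}
$$

A piece with $j=0$ is never exposed, since $g(J)\le m=\theta$. Let $I^*$ be the longest prefix with $g(I^*)\le\beta$.

The good event consists of the following statements.

**(G1)** Let $J$ be a piece of a selected block, with score $Z(J)$ and challenger proposals $c$. Then

$$
\big|Z(J)-q\big(g(J)-\delta(c;J)\big)\big|\le\lambda\theta,\qquad
q\big(\delta(c;J)-\delta(u;J)\big)\le4\big(\theta+\lambda K2^j|u|\big).
$$

Here $u$ is either the incumbent or a fixed script minimizing the right side of (4). Conditionally on the selections, the first bound is Azuma's inequality with $\sqrt m\le\theta$, and the second is Lemma 4.

**(G2)** For each probe, (3) holds for the number of selected blocks in each of these families:

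- all blocks;
- the blocks $J$ with $g(J\cap I^*)\ge\bar\theta$;
- for each prefix $I$, the blocks whose intersection with $I$ is exposed.

The incumbent's trajectory is a function of the reward vectors, the draws $\iota_t$ and its own randomness. All of these are independent of the selections. Conditionally on that trajectory, the families are fixed and (3) applies.

**(G3)** On each prefix, the upper bound in (3) holds for the gaps of the played arms, with means taken conditionally on the past and the current proposals.

**(G4)** If the incumbent is BASE$(\gamma)$, then on each prefix $I$,

$$
g(I)\le\min_u\big\{\delta(u;I)+8\big(\gamma|I|+\lambda K|u|/\gamma\big)\big\}.
$$

This is Lemma 4 with halved gaps, applied to the deterministic minimizer.

An audit has at most $2T^3$ probes, each with at most $T$ pieces. So these statements fail with probability at most $32T^4e^{-\lambda}$. There are at most $2T^2$ audits, including those nested in continuations. With probability at least $1-64T^{-14}\ge1-T^{-2}$, the statements hold for all audits. We work on this event from now on.

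### B.2 What an Audit Costs and Certifies

**Lemma 6.** *Let $I$ be a prefix of an audit.*

*(i) The played arms satisfy $\delta(\pi;I)\lesssim g(I)+\lambda^3b$.*

*(ii) If an alarm occurs in $I$, then $g(I)>\beta$.*

*(iii) Suppose no alarm occurs in $I$. For any probe, the number $n$ of blocks whose intersection with $I$ is exposed satisfies*

$$
n\bar\theta\le4\beta+\frac{4\lambda^2}q\max\Big\{\theta,\frac{KCH}{b'}\Big\}.\tag{5}
$$

*Proof.* (i) Given the proposals, the played arm has mean gap

$$
\delta_t(a_t)+\sum_iq_i\big(\delta_t(c_t^i)-\delta_t(a_t)\big).
$$

Sum this over $I$. By (G1), each selected block contributes at most $8\lambda\theta$ to the second term. By (2), a probe has at most $H/m+S\le2H/m$ blocks. By (G2) and (2), the number selected is at most

$$
4\rho H/m+\lambda\le4b'/\theta+\lambda\le5\lambda b'/\theta.
$$

Each probe thus contributes at most $40\lambda^2b'$. The budgets $b'$ sum to at most $2Nb$. Now apply (G3).

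(ii) Gaps are nonnegative, so by (G1) a block $J$ flagged during $I^*$ has $g(J\cap I^*)\ge\bar\theta$. A probe has at most $\beta/\bar\theta$ blocks with this property. By (G2), at most $2\rho\beta/\bar\theta+\lambda$ of them are selected. Hence no alarm occurs in $I^*$.

(iii) By (4) and (G1), an exposed piece of a selected block has score at least $2\lambda\theta$, so the block is flagged. By (G2) and the absence of an alarm,

$$
\rho n/2-\lambda\le2\rho\beta/\bar\theta+\lambda.
$$

Rearrange, using $\theta/\rho=\max\{\theta,KCH/b'\}$. ∎

The next two lemmas concern prefixes without an alarm. The round of the first alarm adds at most one to $g$, so both bounds extend to include that round.

### B.3 Bounding the Incumbent's Regret by Phases

**Lemma 7.** *If no alarm occurs in a prefix $I$, then*

$$
g(I)\lesssim\lambda^2\Sigma(I)+\lambda\beta+\lambda^3\Psi(H).
$$

*Proof.* We use the phase probes, indexed by their level $j$. Their blocks are nested intervals of lengths $m_j=K2^{j(2+d)}\le H$. We have $\theta_j=\Psi(m_j)$ and $\bar\theta_j\lesssim\lambda^2\theta_j$.

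For each phase $P$, call the maximal full-length blocks inside $I\cap P$ its *roots*. There are at most $2^{3+d}$ roots of each level, so their values $\theta_j$ sum to $O(\Psi(|I\cap P|))$. The roots leave at most

$$
\min\{|I\cap P|,2K\}\le2\Psi(|I\cap P|)
$$

rounds of $I\cap P$ uncovered. This also holds when $H<K$ and there are no probes.

Starting from the roots, repeatedly replace each exposed block by its $2^{2+d}$ children. This ends in blocks that are not exposed.

A final block $J$ of level $j$ lies in a phase. By Lemma 5, some table on bins of side $2^{-j}$ has regret at most $2\theta_j$ on $J$. As a script, it has size $2^{jd}+1$. Since (4) fails for this script, $g(J)\le23\bar\theta_j$.

Every final block is a root or a child of an exposed block. With $n_j$ as in Lemma 6(iii), we obtain

$$
g(I)\lesssim\lambda^2\Sigma(I)+\sum_jn_j\bar\theta_j
\lesssim\lambda^2\Sigma(I)+\lambda\beta+\lambda^3\sum_j\Big(\theta_j+\frac{K2^{jd}H}{\Psi(H)}\Big).
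$$

Both terms in the last sum grow geometrically in $j$. Both are at most $\Psi(H)$, because $2^j\le(H/K)^{1/(2+d)}$. ∎

### B.4 Bounding the Incumbent's Regret by a Script

**Lemma 8.** *Let $H=T$. If no alarm occurs in a prefix $I$, then every script $u$ on the cube satisfies*

$$
g(I)\lesssim\lambda\beta+\lambda^8U(u).
$$

*Proof.* Let $u$ have type $(D,M,L)$ and write $U=U(u)$. If $2N^2U>T$, the claim follows from $g(I)\le T$. Otherwise choose $\gamma=2^{-k}\le1$ with

$$
2N^2U\le\gamma T<4N^2U.
$$

By the definition of $U$, we have $4K(MD+L)\le T\gamma^2$.

**Choosing the probes.** Let $S$ be the largest power of two not exceeding $\min\{D,T\gamma^2/(KL)\}$, and let $w=D/S$. If $w=1$, put $C=1$. Otherwise let $C$ be the least power of two with $C\ge Mw$.

We check that $(S,C,j)$ is a memory probe for all $j\le k$. It suffices to check $j=k$. Since $SC\le2MD$, we have $Sm_k=SKC/\gamma^2\le T$. It remains to show that

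$$
\theta_k=KC/\gamma\le b/N^2.\tag{6}
$$

If $w=1$, then $K/\gamma\le KT/(N^2b)\le b/N^2$, because $b^2\ge\Psi(T)^2\ge KT$.

If $w>1$, then $D>T\gamma^2/(KL)$, so $\sqrt{KTDL}>\gamma T>U$. The minimum in the definition of $U$ must then be its second entry, which gives $K^2T^2MDL\le bU^3$. Also $S>T\gamma^2/(2KL)$. Therefore

$$
\frac{KC}\gamma\le\frac{2KMD}{S\gamma}\le\frac{4K^2T^2MDL}{(\gamma T)^3}\le\frac{4bU^3}{8N^6U^3}\le\frac b{N^2}.
$$

This proves (6). It follows that the maximum in (5) is at most $\gamma T$ for each of these probes. Since $k<N$ and $1/q\lesssim\lambda^3$,

$$
\sum_{j\le k}n_j\bar\theta_j\lesssim\lambda\beta+\lambda^6\gamma T.\tag{7}
$$

**Splitting the exposed pieces.** Take as roots the nonempty intersections of the level-$k$ blocks with $I$. There are at most $2T/m_k$ roots, so their values $\bar\theta_k$ sum to $O(\lambda^4\gamma T)$.

Repeatedly replace each exposed piece by its at most four children. This ends in a partition $\mathcal J$ of $I$ into pieces that are not exposed. Each is a root or a child of an exposed piece. Writing $j(J)$ for the level of $J$, (7) gives

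$$
\sum_{J\in\mathcal J}\bar\theta_{j(J)}\lesssim\lambda\beta+\lambda^6\gamma T.\tag{8}
$$

**Comparing with the script.** Let $L_J$ be the number of intervals of $u$ that meet $J$. On $J$, the script $u$ agrees with a script of type $(w,M,L_J)$ on the cell of $J$. If $w=1$, it also agrees with one of type $(1,L_J,L_J)$. In both cases it agrees with a script of size at most $2(C+L_J)$. Since $J$ is not exposed,

$$
g(J)\le\delta(u;J)+35\,\bar\theta_{j(J)}+\frac{14\lambda K}{q\gamma}(L_J-1).
$$

Within each of the $S$ cells, the pieces of $\mathcal J$ follow one another in time. Hence

$$
\sum_{J\in\mathcal J}(L_J-1)\le SL\le T\gamma^2/K.
$$

Summing over $\mathcal J$ and using (8) gives $g(I)\lesssim U+\lambda\beta+\lambda^6\gamma T$. Finally, $\gamma T\lesssim\lambda^2U$. ∎

### B.5 Relating the Episodes of TRACK to Phases

We use the following count twice. If an interval $I$ is partitioned into intervals $I_1,I_2,\dots$, each $I_l$ meets at most two phases that it does not contain. Thus

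$$
\sum_l\Sigma(I_l)\le\Sigma(I)+2\sum_l\Psi(|I_l|).\tag{9}
$$

**Lemma 9.** *On every initial interval $I$ of its run, TRACK has regret $O(\lambda^3\Sigma(I))$.*

*Proof.* We first show that an audit of TRACK raises no alarm on a prefix $J$ contained in one phase. If $H<K$, there are no probes. Otherwise let $\gamma=\Psi(H)/H\le1$ and choose a dyadic $r\in[\gamma,2\gamma)$. Lemma 5 gives a script $u$ with a single table such that

$$
\delta(u;J)\le3\Psi(H),\qquad K|u|/\gamma\le2\Psi(H).
$$

By (G4), $g(J)\le30\lambda\Psi(H)$. Lemma 6(ii) excludes an alarm.

Now cut $I$ after each alarm into *episodes*. No episode except the last is contained in a phase, so each phase meets at most two episodes. In an episode $E$, the durations $H$ grow geometrically and are at most $|E|$. By subadditivity of $\Psi$,

$$
\sum_{\text{audits}}\Psi(H)\lesssim\sum_E\Psi(|E|)\le\sum_E\Sigma(E)\le2\Sigma(I).
$$

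By Lemmas 6(i) and 7, an audit occupying $I_l\subseteq I$ has regret $O(\lambda^2\Sigma(I_l)+\lambda^3\Psi(H))$. Sum over the audits and apply (9). ∎

### B.6 Summing over the Audits of RECALL

**Part (a).** Undoing the halving of the gaps, Lemma 9 shows that TRACK, as an incumbent, has $g(I)\le c_d\lambda^3\Sigma(I)$ for a constant $c_d$. By Lemma 6(ii), its audit lasts until the horizon once $G\ge c_d\Sigma([T])$. The values of $G$ that are used therefore sum to $O(b+\Sigma([T]))$.

An audit of RECALL occupying an interval $I_l$ has regret $O(\lambda^3(\Sigma(I_l)+G))$. This follows from Lemma 6(i), together with Lemma 9 when the incumbent is TRACK and Lemma 7 when it is BASE. Summing with (9), and using $\Psi(|I_l|)\le b\le G$, proves (a).

**Part (b).** Fix a script $u$ and put $U=U(u)\ge b$. If $G\ge T$, the audit of BASE raises no alarm, since $g\le T$. If $U\le G<T$, then $KT|u|\le G^2$, and (G4) gives

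$$
g\le G+8(G+\lambda G)\le30\lambda G.
$$

Again there is no alarm.

So RECALL runs $O(\lambda)$ audits, all with $G\le2U$ and hence $\beta\lesssim\lambda^3U$. By Lemmas 6(i) and 8, each has regret $O(\lambda^8U)$. This proves (b). ∎

## Appendix C. Proof of Corollary 3

Write $\Delta=\Delta_b(M,L)$. We may assume $\Delta\le1$. Choose a dyadic $r\in[\Delta,2\Delta)$ and put $D=r^{-d}$, so that $D\le\Delta^{-d}\le T$.

Assign to each regime the table from Lemma 5(iii). By Cauchy–Schwarz, the resulting script has

$$
\delta(u;[T])\le\sqrt{KTMD}+2\Delta T.
$$

Since $\Delta\ge\Delta_{\rm known}$, both $\sqrt{KTMD}$ and $\sqrt{KTL}$ are at most $T\Delta$. If $\Delta\ge\Delta_{\rm restart}$, then $\sqrt{KTDL}\le T\Delta$. Otherwise $\Delta\ge\Delta_{\rm audit}$, and then $K^2T^2MDL/b\le(T\Delta)^3$.

Thus $U(u)\lesssim b+T\Delta$, and Theorem 2(b) applies. ∎

## Appendix D. Proof of Theorem 1

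Throughout, arm 1 pays $1/2$ deterministically and arm 2 has Bernoulli rewards.

### D.1 The Baseline

This is the usual argument with independent signs. Partition time and space into regions $A$, each with an independent uniform sign $s_A$. On $A$, give arm 2 the mean $1/2+s_Ah(x)$. For a small constant $c$, consider two choices.

- The regions are $L$ time intervals of length at most $2T/L$, and $h\equiv c\sqrt{L/T}$.
- The regions are products of $M$ time intervals of length at most $2T/M$ with grid cubes of side $1/\lceil(T/M)^{1/(2+d)}\rceil$. Here $h(x)$ is $c$ times the distance from $x$ to the boundary of its cube.

Both choices give environments in $\mathcal P(M,L)$. In both, every region satisfies

$$
\sum_t\mathbb E\big[h(X_t)^2\mathbf 1\{(t,X_t)\in A\}\big]\le2c^2.
$$

Flipping one sign therefore changes the law of any history by $O(c^2)$ in KL divergence, and by at most $1/2$ in total variation. Since $X_t$ is independent of the history, the learner plays the worse arm with probability at least $1/4$ given $X_t$. Its average regret is at least $T\,\mathbb Eh(X_1)/4$. The two choices together prove (i).

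### D.2 Two Priors

We turn to (ii). Constants may now depend on $\varepsilon$ too, and $T$ is large. Let $\Delta_*\le2$ be the minimum in the statement.

If $T\Delta_*\le bT^\varepsilon$, then $\Delta_*\le\Delta_{\rm audit}$ gives

$$
\Delta_*^{4+d}\le T^\varepsilon(2M/T)(2L/T)\le T^\varepsilon\Delta_{\rm known}^{4+d},
$$

and (i) suffices. So assume $T\Delta_*>bT^\varepsilon$. Set

$$
\Gamma=T^{\varepsilon/8},\qquad\Delta=\frac1{\lceil\Gamma^4/\Delta_*\rceil},\qquad\sigma=\Delta^2\Big(\frac{4T\Delta^d}L+(d+3)\log T\Big).
$$

Our assumption and the three entries of $\Delta_*$ give

$$
T\Delta\gtrsim\Gamma^4b,\qquad\sigma\lesssim\Gamma^{-8}\log T,\qquad\frac{\sigma\Delta b}M\lesssim\Gamma^{-12}\log T.\tag{10}
$$

Divide $[0,1]^d$ into $\Delta^{-d}\le T^d$ cubes of side $\Delta$. Let $B(x)$ be the cube containing $x$, and put

$$
h(x)=\tfrac18\operatorname{dist}_\infty(x,\partial B(x)),\qquad h_t=h(X_t).
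$$

Then $h\le\Delta/16$ and $\mathbb Eh_t\gtrsim\Delta$.

Divide $[T]$ into $L$ segments of length at most $2T/L$. Let $M'=\lfloor M/2\rfloor$. Each segment receives an independent uniform label $(z,s)\in[M']\times\{\pm1\}$. Given parameters $\xi_{z,B}\in[-2,2]$, the mean of arm 2 on that segment is

$$
\tfrac12+h(x)\big(s\,\xi_{z,B(x)}-1\big).
$$

This function is $3/8$-Lipschitz on each cube and equals $1/2$ on the boundaries. So the environment belongs to $\mathcal P(M,L)$.

Let $k=\lceil8(d+2)/\varepsilon\rceil$ and fix distinct points $y_0,\dots,y_k\in[-\frac12,\frac12]$. Lagrange interpolation gives numbers $w_i$ with $p(2)=\sum_iw_ip(y_i)$ for every polynomial $p$ of degree at most $k$. Define two measures:

- $\nu_0$ puts mass $\max\{w_i,0\}$ at each $y_i$;
- $\nu_1$ puts mass $\max\{-w_i,0\}$ at each $y_i$, and mass $1$ at $2$.

Their moments of orders $0,\dots,k$ agree. Normalize both to probability measures, so that $\nu_1(\{2\})\gtrsim1$.

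The **null prior** draws all $\xi_{z,B}$ independently from $\nu_0$, and the **alternative prior** draws them from $\nu_1$. Every null environment belongs to $\mathcal P_0$, and a pull of arm 2 in it costs at least $h_t/2$.

Modify the policy so that it **stops**, meaning that it plays only arm 1, once $\sum_{t:\pi_t=2}h_t\ge\Gamma b$. By Markov's inequality, it stops with probability at most $2/\Gamma$ under the null prior. We will show that stopping is also unlikely under the alternative.

By (3), with $(d+3)\log T$ in place of $\lambda$, and a union bound, the contexts satisfy

$$
\sum_{t\in I:\,X_t\in B}h_t^2\le\sigma\quad\text{for every segment }I\text{ and cube }B\tag{11}
$$

with probability at least $1-T^{-2}$. Fix such contexts, and fix the policy's random seed. The modified policy is now deterministic, and its transcript is a finite string of rewards of arm 2.

### D.3 The Effect of One Parameter on One Segment

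Fix all parameters in $[-2,2]$ except $\zeta=\xi_{z^*,B^*}$. Fix a segment and the transcript before it.

Let $P_\zeta$ be the law of the segment's transcript, averaged over its label. Each probability is a polynomial in $\zeta$, so $P_\zeta$ extends to complex $\zeta$ and still has total mass one. Here $P_0$ denotes its value at $\zeta=0$. Below, a "pull" is a pull of arm 2 in this segment, and

$$
v\doteq\min\Big\{1,\sum_{\text{pulls}}h_t^2\Big\}.
$$

**Lemma 10.** *There is $\alpha\lesssim\Gamma^6\sigma/M$, the same for all the choices just fixed, such that for all complex $|\zeta|\le\Gamma$,*

$$
\sum_\omega|P_\zeta(\omega)|\,e^{-\alpha v(\omega)}\le1+T^{-2}.
$$

*Proof.* Let $\bar P_\zeta$ be the law conditional on $z=z^*$, with the sign still uniform. Write $\bar{\mathbb E}$ for expectation under $\bar P_0$.

**Step 1: the likelihood ratio.** For a pull, set

$$
p_t=\tfrac12-h_t,\qquad e_t=\frac{h_t(Y_t^2-p_t)}{p_t(1-p_t)},
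$$

where $Y_t^2$ is the reward of arm 2. Then $|e_t|\le3h_t$. Relative to Bernoulli$(p_t)$ rewards, the label $(z,s)$ has likelihood ratio $\prod(1+s\xi_{z,B(X_t)}e_t)$.

For the labels $(z^*,\pm1)$, write this product as $A_\pm W_\pm$, where $W_\pm=\prod(1\pm\zeta e_t)$ collects the pulls in $B^*$. Then

$$
\frac{\bar P_\zeta}{\bar P_0}=W_{\rm ev}+\mu W_{\rm odd},\tag{12}
$$

where

$$
W_{\rm ev}=\frac{W_++W_-}2,\qquad W_{\rm odd}=\frac{W_+-W_-}2,\qquad\mu=\frac{A_+-A_-}{A_++A_-}.
$$

Partial products turn these into processes in time. Let $W^*$ be the maximum of $|W_{\rm odd}|$ over the segment.

**Step 2: the odd part is small.** Under $\bar P_0$, the $e_t$ at pulls in $B^*$ are martingale differences. Let $Z$ be the largest absolute value of their partial sums. By (11) and the maximal form of Azuma's inequality,

$$
\bar P_0(Z>x)\le2e^{-x^2/(18\sigma)}.
$$

Since $\Gamma|e_t|\le1/2$, we have $\log W_\pm=\pm\zeta\sum e_t+O(\Gamma^2\sigma)$ at all times. Thus

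$$
W^*\le\exp\big(\Gamma Z+O(\Gamma^2\sigma)\big)-1.
$$

On $\{Z\le\Gamma\sqrt\sigma\}$, this is $O(\Gamma^2\sqrt\sigma)$ by (10). The complementary event has probability at most $2e^{-\Gamma^2/18}$, and the tail bound gives $\bar{\mathbb E}e^{4\Gamma Z}\lesssim1$. Apply Cauchy–Schwarz on that event. For every random variable $V\in[0,1]$, we get

$$
\bar{\mathbb E}\big[V(W^*)^2\big]\lesssim\Gamma^4\sigma\,\bar{\mathbb E}V+e^{-\Gamma^2/36}.\tag{13}
$$

**Step 3: both terms are controlled by $v$.** The process $W_{\rm ev}$ is a martingale starting at one. At a pull in $B^*$, its increment is $\zeta e_t$ times the preceding value of $W_{\rm odd}$. The sum of $h_t^2$ over these pulls is at most $v$, because $\sigma\le1$. Hence

$$
\bar{\mathbb E}|W_{\rm ev}-1|^2\le9\Gamma^2\,\bar{\mathbb E}\big[v(W^*)^2\big].
$$

Under $\bar P_0$, the process $\mu$ is the posterior mean of the sign, so it is a martingale in $[-1,1]$ starting at zero. It moves only at pulls outside $B^*$. There its increment is $x(1-\mu^2)/(1+\mu x)$ with $x=\xi_{z^*,B(X_t)}e_t$, which is at most $10h_t$ in absolute value.

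Let $\kappa$ be the first pull at which the running sum of $h_t^2$ reaches one, or the end of the segment if there is none. The sum up to $\kappa$ is at most $2v$. Therefore

$$
\bar{\mathbb E}\mu^2\le\bar{\mathbb E}\mu_\kappa^2+\bar P_0(v=1)\lesssim\bar{\mathbb E}v.
$$

Combining (12) with (13), for $V=v$ and $V=\mu^2$, gives

$$
\sum_\omega\frac{|\bar P_\zeta-\bar P_0|^2}{\bar P_0}\lesssim\Gamma^6\sigma\,\bar{\mathbb E}v+\Gamma^2e^{-\Gamma^2/36}.\tag{14}
$$

**Step 4: the learner cannot reserve its effort for $z^*$.** At $\zeta=0$, let $P$ and $P'$ be the laws of the transcript up to $\kappa$ under any two labels. That transcript determines $v$. The two means at a pull differ by at most $4h_t$ and lie in $[\frac14,\frac34]$. The chain rule gives $\mathrm{KL}(P'\|P)\lesssim\mathbb E_{P'}v$.

Pointwise, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. Also $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P'\|P)$. Since $v\in[0,1]$, it follows that $\mathbb E_Pv\lesssim\mathbb E_{P'}v$. Averaging over labels yields

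$$
\bar{\mathbb E}v\lesssim\mathbb E_{P_0}v.\tag{15}
$$

**Step 5: averaging over the label.** We have $P_\zeta-P_0=(\bar P_\zeta-\bar P_0)/M'$ and $P_0\ge\bar P_0/M'$. Let $\alpha$ be a sufficiently large constant times $\Gamma^6\sigma/M$. By (14) and (15), for large $T$,

$$
\sum_\omega\frac{|P_\zeta|^2}{P_0}=1+\sum_\omega\frac{|P_\zeta-P_0|^2}{P_0}\le1+\alpha\mathbb E_{P_0}v+T^{-2}.
$$

By (10), $\alpha\le1/2$, so $e^{-2\alpha v}\le1-\alpha v$. Cauchy–Schwarz now gives

$$
\Big(\sum_\omega|P_\zeta|e^{-\alpha v}\Big)^2\le\big(1+\alpha\mathbb E_{P_0}v+T^{-2}\big)\big(1-\alpha\mathbb E_{P_0}v\big)\le1+T^{-2}.\qquad∎
$$

### D.4 The Priors Are Indistinguishable

Let $\mathbf P_\zeta$ be the law of the whole transcript, with all other parameters still fixed. Labels are independent across segments, so $\mathbf P_\zeta$ is the product of the segment kernels in Lemma 10. Let $v_l$ be the value of $v$ in segment $l$. Summing out the segments from last to first gives

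$$
\sum_\omega|\mathbf P_\zeta(\omega)|\,e^{-\alpha\sum_lv_l}\le(1+T^{-2})^L.
$$

The stopping rule ensures $\sum_lv_l\le\Delta(\Gamma b+1)$ on every transcript. By (10), $\alpha\Delta(\Gamma b+1)\lesssim\Gamma^{-5}\log T$. Hence, for large $T$,

$$
\|\mathbf P_\zeta\|_1\le2\qquad\text{for all complex }|\zeta|\le\Gamma.
$$

Write $\mathbf P_\zeta=\sum_i\zeta^i\mathbf p_i$. Cauchy's integral formula gives $\|\mathbf p_i\|_1\le2\Gamma^{-i}$. Since the moments of $\nu_0$ and $\nu_1$ agree up to order $k$,

$$
\Big\|\int\mathbf P_\zeta\,d(\nu_0-\nu_1)(\zeta)\Big\|_1\le4\sum_{i>k}(2/\Gamma)^i\lesssim T^{-(d+2)}.
$$

This holds uniformly over the other parameters. Change the priors of the at most $T^{d+1}$ parameters one at a time. The transcript laws under the null and alternative priors then differ by $O(1/T)$ in total variation.

Stopping is determined by the transcript. Averaging over the contexts and the seed, the policy therefore stops with probability at most $2/\Gamma+O(1/T)=o(1)$ under the alternative prior.

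### D.5 Regret Under the Alternative

Let

$$
F=\sum_th_t\,\mathbf 1\{s\,\xi_{z,B(X_t)}=2\},
$$

where $(z,s)$ is the label at time $t$. On each round counted by $F$, arm 1 has gap $h_t$. We have $F\le T\Delta$, and $\mathbb EF\gtrsim T\Delta$ under the alternative prior.

If the modified policy does not stop, it coincides with the original policy, whose regret is then at least $F-\Gamma b$. By (10), the original policy has average regret at least

$$
\mathbb EF-T\Delta\cdot\mathbb P(\text{stop})-\Gamma b\ \gtrsim\ T\Delta\ \gtrsim\ T^{1-\varepsilon/2}\Delta_*.
$$

For large $T$ this exceeds $T^{1-\varepsilon}\Delta_*$. Some environment in the support of the alternative prior has at least this expected regret, and it belongs to $\mathcal P(M,L)$. ∎
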